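# Efficient Single-Agent Learning from Reward Averages Implies Efficient No-Regret Learning in Partially Observable Markov Games with Decoupled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent learning in tabular partially observable Markov games in which each player controls its own hidden state and players interact only through rewards. Existing efficient algorithms for this setting require potential structure, filter stability, concentrability and self-play. We replace all four by one assumption on the player's own dynamics: some algorithm learns a near-optimal policy for every fixed reward on the hidden states, accessing that reward only through averages weighted by functions of the history so far. We convert any such algorithm, as a black box, into one with no regret against arbitrary adaptive opponents. The benchmark is the class of all policies that depend on the player's actions and observations. The conversion preserves polynomial and quasi-polynomial sample and computational complexity, and its cost does not depend on the number of players. Players who all use it reach an approximate coarse correlated equilibrium in general-sum games and an approximate Nash equilibrium in two-player zero-sum games. The main tool is a simulator, based on linear programming, that evaluates new policies on past rewards without any observability assumption.

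## 1 Introduction

In many multi-agent systems, each agent operates a device whose state it senses imperfectly, and agents affect one another through prices, interference or congestion. Jordan and Kamgarpour [1] model such systems as partially observable Markov games (POMGs) with decoupled dynamics. They give a quasi-polynomial algorithm for independent Nash equilibrium learning under potential structure, filter stability, full-support observations and a concentrability condition on the iterates. They leave open where the boundary of tractability lies, and whether independent learning extends to zero-sum and general-sum games.

One limit is clear. A player who cannot efficiently learn its own partially observable Markov decision process (POMDP) in isolation cannot do so inside a game. We ask whether this is the only obstacle.

**Tractability for a single agent.** POMDPs can be learned from polynomially many episodes under revealing conditions [3, 4], and in quasi-polynomial time under observability [5] or filter stability with suitable exploration conditions [2]. The extensions to games in [6, 7] use centralized learning or information sharing. With coupled dynamics, efficient no-regret learning can fail even under full observability [8]. With decoupled dynamics and fully observed ergodic local states, it is possible [9].

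**Why hidden states obstruct a reduction.** In a decoupled game, a player faces a fixed POMDP whose reward changes as the opponents adapt. Classical reductions from online to offline linear optimization [10, 11] solve the offline problem for a perturbed sum of past rewards. If states are observed, these rewards can be estimated and attached to new trajectories. Here the rewards are functions of states that the player never sees, in a model it does not know. The single-agent algorithm chooses its experiments adaptively, and by the time it requests one, the reward in question may no longer be in force. General reductions from online learning to optimization are impossible [12]. The decision-estimation framework addresses the statistical side of such problems [13–15], but its algorithms solve minimax problems over the entire model class.

**Contributions.** We assume a single-agent learner that uses rewards only through history-weighted averages (Assumption 1), and establish the following.

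1. Running the learner on a constant reward yields *probes*: experiments whose linear combinations approximate the beliefs typically reached by any policy (Lemma 1).
2. A polynomial-size table of measurements defines an efficient simulator for the reward in force when the table was collected. The simulator is accurate for every policy, up to the probability that it reports ambiguity (Proposition 1). Frequent ambiguity produces new experiments, and this can happen only polynomially often, however the rewards change (Proposition 2 and Lemma 2).
3. Our main result converts the learner into a no-regret algorithm against arbitrary opponents, preserving polynomial or quasi-polynomial complexity (Theorem 1). This gives independent learning of coarse correlated equilibria and zero-sum Nash equilibria (Corollary 1).
4. For potential games, a simpler turn-taking scheme gives a Nash equilibrium without the concentrability assumption of [1] (Proposition 3).

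Section 2 defines the model, and Section 3 constructs the simulator. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 the limitations. Proofs are in the appendix.

## 2 Problem setting

**POMG.** There are $N$ players and a horizon $H$. Player $i$ has a finite local POMDP with initial law $\mu_i$, transitions $\mathbb P_{i,h}(s_i'\mid s_i,a_i)$ and emissions $\mathbb O_{i,h}(o_i\mid s_i)$. The local POMDPs evolve independently given the actions. The reward $r_{i,h}(s,a)\in[0,1]$ is an arbitrary function of the joint state and action. Players know neither their dynamics nor the reward functions.

We focus on one player and drop its index. It has at most $S$ states, $A\ge2$ actions and $O\ge2$ observations, and it knows these numbers.

**Histories and policies.** A history is $\tau_h=(o_1,a_1,\dots,o_h)$, and $b_h=b_h(\tau_h)\in\mathbb R^S$ is the posterior law of $s_h$. A policy maps histories to action distributions. As in [1], rewards are used for learning, but policies do not condition on them within an episode. Mixtures of policies are policies, by Kuhn's theorem.

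Let $d=HSA$. For $\theta\in[0,1]^d$, define
$$V(\pi,\theta)=\mathbb E_\pi\sum_{h=1}^H\theta_h(s_h,a_h).$$

**Regret and equilibria.** In episode $t$, the opponents choose policies as an arbitrary function of all earlier episodes. Our player uses a mixed policy $\pi^t$ with fresh private randomness. Given the past and the opponents' policies, its trajectory is independent of theirs. Hence its reward at step $h$, conditioned on its own trajectory, has mean $\theta^t_h(s_h,a_h)$ for some $\theta^t\in[0,1]^d$. Its regret is
$$\mathrm{Reg}(T)=\max_\pi\sum_{t=1}^T\big(V(\pi,\theta^t)-V(\pi^t,\theta^t)\big).$$

A distribution over policy profiles is an $\epsilon$-*coarse correlated equilibrium* if no player gains more than $\epsilon$ by committing in advance to another policy. A product distribution with this property is an $\epsilon$-*Nash equilibrium*.

**Single-agent learnability.** A *query* is a triple $(\pi,h,g)$, where $g(\tau_h,a_h)\in[-1,1]$. Its value under $\theta$ is
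$$\mathbb E_\pi[g(\tau_h,a_h)\,\theta_h(s_h,a_h)].$$

**Assumption 1.** The local POMDP belongs to a class $\mathcal C$ with the following property. For every $\epsilon\in(0,1)$, there are an integer $n(\epsilon)\ge1/\epsilon$ and a randomized algorithm $\mathcal L_\epsilon$ that adaptively

- plays at most $n(\epsilon)$ episodes, seeing actions and observations, and
- asks at most $n(\epsilon)$ queries.

For every POMDP in $\mathcal C$, every $\theta\in[0,1]^d$, and every way of answering the queries within $1/n(\epsilon)$ of their values, its output $\hat\pi$ satisfies
$$\max_\pi V(\pi,\theta)-\mathbb E\,V(\hat\pi,\theta)\le\epsilon.$$

Let $\mathrm{time}(\epsilon)$ bound the running time of $\mathcal L_\epsilon$ and of the policies and functions it produces. We enforce all resource bounds by a clock, so they hold for arbitrary answers.

This is the statistical query model of Kearns [16], applied to rewards only. Observations may be processed in any way. Mean rewards per history window, Monte Carlo values, score-function gradients and correlations between rewards and history features all reduce to such queries. Appendix A verifies the assumption for three classes, including that of [1].

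## 3 Simulating past rewards via probes and tests

In this section, we construct a finite record of a reward $\theta$ from which experiments can be simulated after $\theta$ is gone.

A *trial* $(\pi,\ell)$ plays $\pi$ for $\ell$ steps and returns $(\tau_\ell,a_\ell,Y)$, where $Y$ is a bit with conditional mean $\theta_\ell(s_\ell,a_\ell)$. In the game, $Y$ is obtained by randomly rounding the observed reward. The *outcome* of step $h$ is $o_{h+1}$ if $h<\ell$, and $Y$ if $h=\ell$. Let $q_{h,a,z}(s)$ be the probability of outcome $z$ from state $s$ under action $a$.

We add a step $0$ with belief $b_0=e_1$, an irrelevant action and $\mathbb P_0(\cdot\mid s,a)=\mu$. Define matrices
$$\mathsf B_h(a,o)_{s',s}=\mathbb O_{h+1}(o\mid s')\,\mathbb P_h(s'\mid s,a).$$
Bayes' rule reads $\mathsf B_h(a_h,o_{h+1})\,b_h=\Pr(o_{h+1}\mid\tau_h,a_h)\,b_{h+1}$.

Fix a simulation accuracy $\nu\in(0,1)$, and set
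$$D=S(1+d),\qquad p=\frac{\nu}{HO},\qquad w=\frac{\nu p}{24HO},\qquad \gamma=\frac{\nu wp}{768HSD^2},$$
$$\epsilon_1=\frac{\gamma\nu}{9SH},\qquad \Lambda=n(\epsilon_1).$$

### 3.1 Probes

Fix a map $\sigma$ from the actions onto $\{-1,1\}$. A query $(\pi,h,g)$ defines a *probe* at level $h$. It follows $\pi$ until $o_h$ is seen, lets $\pi$ propose $a_h$ without executing it, and records the weight $g(\tau_h,a_h)\sigma(a_h)$. Its vector is
$$\psi=\mathbb E_\pi[g(\tau_h,a_h)\sigma(a_h)\,e_{s_h}]\in\mathbb R^S,\qquad\|\psi\|_1\le1.$$
The player can execute the probe but does not know $\psi$.

A *null run* executes $\mathcal L_{\epsilon_1}$ as if every reward equalled $1/2$. Each query is answered by an empirical estimate of $\mathbb E_\pi[g]/2$ from $O(\Lambda^2\log\Lambda)$ episodes. Perform $m_0=\lceil S\log_2(2\Lambda+1)+\log_2(3H/\delta)\rceil$ null runs. Collect the probe vectors at level $h$ as the columns of a matrix $\Psi_h$, padded with zeros to $J=m_0\Lambda$ columns. Every column of $\Psi_0$ is $b_0$.

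Call $\tau_h$ *regular* if $\|b_h-\Psi_hc\|_1\le\gamma$ for some $c$ with $\|c\|_1\le\Lambda$.

**Lemma 1.** *Under Assumption 1, the following holds with probability at least $1-\delta/3$. Under every policy, the histories $\tau_1,\dots,\tau_H$ are all regular with probability at least $1-\nu$.*

The conclusion is a constructive form of belief coverage, which is an assumption in off-policy evaluation [18]. Extracting correlating functions by giving null answers to a statistical query algorithm is a classical device [17].

### 3.2 Tests and tables

A *test* $f$ at level $h$ starts after $o_h$ has been emitted and ignores the past. It chooses actions, reads observations, and may finish by reading the reward bit of its last step. It then outputs a number in $[-1,1]$.

Let $u_f\in[-1,1]^S$ be its expected output as a function of $s_h$. This vector is affine in $\theta$:
$$u_f=U_f\binom1\theta .$$
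The matrix $U_f$ has $D$ entries, each in $[-2,2]$, and does not depend on $\theta$.

Set $\xi=\gamma/(J\Lambda)$. We say that $f$ is *spanned* by a set $\mathcal T$ of tests if
$$U_f\in2D\cdot\operatorname{absconv}\big(\{U_{f'}:f'\in\mathcal T\}\cup\{\xi e_1,\dots,\xi e_D\}\big).$$
Here $\operatorname{absconv}$ denotes linear combinations whose coefficients have absolute sum at most one. Spanning is used only in the analysis.

**Lemma 2.** *For finite sets of tests $\mathcal T^0\subseteq\mathcal T^1\subseteq\cdots$ at one level, there are at most $Q=\lceil D\log_2(2\sqrt D/\xi)\rceil$ indices $k$ such that $\mathcal T^{k+1}$ contains a test not spanned by $\mathcal T^k$.*

Given test sets $\mathcal T_1,\dots,\mathcal T_H$, define
$$Z_{h,a,o}=\big[\,\Psi_h,\ -\mathsf B_{h-1}(a,o)\Psi_{h-1}\big]\in\mathbb R^{S\times2J}.$$
A *table* consists of vectors $\hat q_{h,a,z}$ and, for $f\in\mathcal T_h$, vectors $y_{f,a,o}$. It is *accurate for* $\theta$ if, for all indices,
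$$\|\hat q_{h,a,z}-\Psi_h^\top q_{h,a,z}\|_\infty\le\xi,\qquad\|y_{f,a,o}-Z_{h,a,o}^\top u_f\|_\infty\le\xi.\tag{1}$$

Every target entry is the mean of a $[-1,1]$-valued measurement made in one episode. For example, to measure $\langle u_f,\mathsf B_{h-1}(a,o)\psi\rangle$, run the probe, play $a$, and run $f$. Then multiply the probe's weight, the indicator of $o_h=o$, and the test's output.

### 3.3 The simulator

A natural approach would represent the belief as a combination of probes, update it, and project back to bounded coefficients. The projection may multiply the error at every step. We instead solve for the representations along the whole history at once.

Suppose that $o_1,\dots,o_h$ were generated with conditional probabilities $\lambda_1,\dots,\lambda_h\ge p$. Let $\mathcal K(\tau_h)$ be the polytope of sequences $c_0,\dots,c_h\in\mathbb R^J$ with $c_0=e_1$ such that, for $1\le i\le h$ and all $f\in\mathcal T_i$,
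$$\|c_i\|_1\le2\Lambda,\qquad|\langle y_{f,a_{i-1},o_i},\alpha_i\rangle|\le\frac{8\gamma}p,\qquad\text{where }\alpha_i=\Big(c_i,\frac{c_{i-1}}{\lambda_i}\Big).\tag{2}$$

---
**Algorithm 1: Simulating a trial $(\pi,\ell)$ from a table**

Draw the random seed of $\pi$. For $h=0,\dots,\ell$:

1. Set $a_h=\pi(\tau_h)$. Abort if $\mathcal K(\tau_h)$ is empty.
2. For each outcome $z$, minimize and maximize $\langle\hat q_{h,a_h,z},c_h\rangle$ over $\mathcal K(\tau_h)$. If the two values differ by more than $w$ for some $z$, declare $\tau_h$ *wide* and abort.
3. Let $x_z$ be the positive part of the maximum, rounded up to a multiple of $w$. Abort if all $x_z$ vanish. Otherwise draw $z$ with probability proportional to $x_z$, and call this probability $\lambda_{h+1}$.
4. If $h=\ell$, return $(\tau_\ell,a_\ell,z)$. Otherwise abort if $\lambda_{h+1}<p$, and set $o_{h+1}=z$ if not.

An abort returns a fixed default result. Ties are broken deterministically.

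---

**Proposition 1.** *Suppose the conclusion of Lemma 1 holds and the table is accurate for $\theta$. For every trial, the total variation distance between its simulated law and its true law under $\theta$ is at most $\Pr(\mathrm{wide})+3\nu$. Here $\Pr(\mathrm{wide})$ is the probability that the simulation reaches a wide history.*

**New tests from wide histories.** Fix the trial and its seed. At a wide history $\tau$, let $z(\tau)$ be the offending outcome. Let $\Delta_i(\tau)$ be the value of $\alpha_i$ at the maximizer minus its value at the minimizer. By (2),
$$\|\Delta_i(\tau)\|_1\le\frac{8\Lambda}p,\qquad|\langle y_{f,a_{i-1},o_i},\Delta_i(\tau)\rangle|\le\frac{16\gamma}p\quad(f\in\mathcal T_i).\tag{3}$$

For a simulated history $\tau_i$ with $i\ge1$ and a vector $y\in\mathbb R^{2J}$, define the following procedure at level $i$:

> Resume Algorithm 1 from $\tau_i$, executing its actions in the real POMDP and using real observations in place of sampled ones. If a wide history $\tau$ is reached, execute its action, and output $\langle y,\Delta_i(\tau)\rangle$ if the real outcome is $z(\tau)$. In every other case, output $0$.

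We use only a few vectors $y$. Abbreviate $y_f=y_{f,a_{i-1},o_i}$. Scan $\mathcal T_i$ and select $f$ unless $y_f$ is within $3D\xi$, in supremum norm, of $2D\cdot\operatorname{absconv}$ of the rows already selected. Stop after at most $Q$ selections. The *batch* of $\tau_i$ consists of the procedures with
$$y=\frac p{16\gamma}\,y_f\quad(f\text{ selected}),\qquad\qquad y=\frac p{8\Lambda}\,e_j\quad(1\le j\le2J).$$
By (3), their outputs lie in $[-1,1]$, so they are tests.

**Proposition 2.** *Suppose the table is accurate for some $\theta$. Let $\Pr(\mathrm{new})$ be the probability that a simulated trial visits a history $\tau_i$ whose batch contains a test not spanned by $\mathcal T_i$. Then*
$$\Pr(\mathrm{wide})\le\frac\nu2+\Gamma\Pr(\mathrm{new}),\qquad\Gamma=\frac{32HJ\Lambda}{wp}.$$

Ambiguity concerns one reward, whereas spanning does not depend on the reward. Progress made on a past reward therefore counts even if that reward never returns.

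## 4 Independent no-regret learning algorithm

**Independent learning protocol.** The player sees only its own actions, observations and rewards. It need not know the number of opponents or anything about their algorithms.

After the null runs, play is divided into $G$ blocks. Each block has $K$ epochs, and each epoch has $L$ episodes. The test sets are fixed within a block. Let $\bar\theta_k$ be the average of $\theta^t$ over epoch $k$ of the current block.

### 4.1 Perturbed best responses

Set $\zeta=\epsilon/(6H)$, $\epsilon_0=\epsilon/(24K)$ and $n_0=n(\epsilon_0)$.

We first implement $\mathcal L_{\epsilon_0}$ using trials. An episode is a trial with $\ell=H$. A query $(\pi,h,g)$ is answered by averaging $gY$ over $O(n_0^2\log(n_0H/\epsilon_0))$ trials $(\pi,h)$. By Hoeffding's inequality, all answers are within tolerance except with probability $\epsilon_0/H$. The resulting algorithm $\mathcal L'$ uses at most $n'=O(n_0^3\log(n_0H/\epsilon_0))$ trials and has expected suboptimality at most $2\epsilon_0$. We apply Section 3 with $\nu=\zeta/(4n')$.

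Let $\varsigma=(2\log(2K^2))^{-1/2}$. A *planning run* in epoch $k$ draws independent weights $\omega_j\sim\mathcal N(1,\varsigma^2)$ for $j<k$. If $k=1$ or some weight lies outside $(0,2)$, it returns a fixed policy. Otherwise it runs $\mathcal L'$. For each trial, it draws $j$ with probability proportional to $\omega_j$ and calls Algorithm 1 on the table of epoch $j$. Planning runs use no real episodes.

### 4.2 Sampling and table estimation

Let $E$ be the current number of table entries. With probability $\zeta$, an episode measures a uniformly chosen entry. At the end of the epoch, each entry is estimated by the sum of its measurements times $E/(\zeta L)$. The estimate is rounded to the nearest multiple of $\xi$ and clipped to $[-1,1]$.

---
**Algorithm 2: No-regret learning (at one player)**

Perform the null runs, and set $\mathcal T_1=\dots=\mathcal T_H=\emptyset$. In each block, for $k=1,\dots,K$:

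1. Perform $m_1=\lceil(2\Gamma/\nu)\log(3GK/\delta)\rceil$ planning runs. Save the batches of all histories visited in their simulated trials.
2. In each of $L$ episodes, measure a random table entry with probability $\zeta$. Otherwise play the output of a fresh planning run.
3. Compute the table of epoch $k$.

At the end of each block, add the saved tests to $\mathcal T_1,\dots,\mathcal T_H$.

---

## 5 Convergence to equilibrium

We first bound the regret of the planning rule when its trials are exact. The rule is a variant of sampled fictitious play [24], and we analyze it by Gaussian smoothing [25].

**Lemma 3.** *Let $K\ge2$ and $\bar\theta_1,\dots,\bar\theta_K\in[0,1]^d$. For each $k$, let $\pi_k$ be a random policy drawn together with the weights $(\omega_j)_{j<k}$. Suppose that, for $k\ge2$ and conditionally on any weights in $(0,2)$, its expected suboptimality for $\sum_{j<k}\omega_j\bar\theta_j/\sum_{j<k}\omega_j$ is at most $2\epsilon_0$. Then, for an absolute constant $C$,*
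$$\max_\pi\sum_{k=1}^K\big(V(\pi,\bar\theta_k)-\mathbb EV(\pi_k,\bar\theta_k)\big)\le CH\sqrt{dK}\log K+4K^2\epsilon_0.$$

Choose $K=\widetilde O(H^2d/\epsilon^2)$ so that $CH\sqrt{d/K}\log K\le\epsilon/6$, and let $G=\lceil HQ/\zeta\rceil$. Then $1/\epsilon_0$ is polynomial in $S,A,H,1/\epsilon$, and $1/\epsilon_1$ is polynomial in these quantities, $O$ and $n(\epsilon_0)$.

**Theorem 1.** *Consider a POMG with decoupled dynamics and a player satisfying Assumption 1. For $\epsilon,\delta\in(0,1)$, there is*
$$T_0=\mathrm{poly}\big(S,A,O,H,1/\epsilon,n(\epsilon_0),n(\epsilon_1),\log(1/\delta)\big)$$
*with the following property. For every $T\ge T_0$ and arbitrary adaptive opponents, Algorithm 2, with the largest epoch length that fits in $T$ episodes, satisfies*
$$\mathrm{Reg}(T)\le\epsilon T$$
*with probability at least $1-\delta$. Its running time is $T\cdot\mathrm{poly}(T_0,\mathrm{time}(\epsilon_0),\mathrm{time}(\epsilon_1),\log T)$.*

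**Proof overview.** Each epoch yields a table that is accurate for its average reward. If the planning runs of a block rarely reach wide histories, Proposition 1 and Lemma 3 show that the block has small regret. Otherwise Proposition 2 shows that the block adds an unspanned test. By Lemma 2, the second case occurs in at most $HQ$ blocks.

**Corollary 1.** *Suppose every player satisfies Assumption 1, possibly with different classes and learners. Let each run Algorithm 2 with confidence parameter $\delta/N$, for a common $T$ that is at least each player's $T_0$. With probability at least $1-\delta$, the uniform mixture of the $T$ profiles of mixed policies is an $\epsilon$-coarse correlated equilibrium. If $N=2$ and $r_{1,h}+r_{2,h}\equiv1$, the time-averaged policies form a $2\epsilon$-Nash equilibrium.*

For potential games in self-play, opponents can be asked to hold still, and a standard improvement argument suffices.

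**Proposition 3.** *Suppose every player satisfies Assumption 1, with common bounds $n$ and $\mathrm{time}$. Suppose there are functions $\phi_h$ such that $r_{i,h}-\phi_h$ does not depend on $(s_i,a_i)$, for every $i$. Players who know their indices can reach an $\epsilon$-Nash equilibrium as their final profile, without communication and with probability at least $1-\delta$. The cost is polynomial in $N,H,1/\epsilon,\log(1/\delta),n(\epsilon_2)$ and $\mathrm{time}(\epsilon_2)$, where $\epsilon_2=\Theta(\epsilon^2/(NH))$.*

**Efficiency.** Theorem 1 composes the learner's complexity with itself only once. Polynomial bounds therefore remain polynomial, and quasi-polynomial bounds remain quasi-polynomial. The number of players enters Corollary 1 only through $\log N$.

Consider the class of [1], with filter stability rate $\rho$ and observation probabilities at least $\beta$. By Appendix A, Corollary 1 has sample and computational complexity
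$$(SAOH/\epsilon)^{O(\rho^{-2}\log^2(A/\beta))}\,\mathrm{polylog}(N/\delta).$$
Proposition 3 has complexity $(2NH/\epsilon)^{O(\rho^{-1}\log(A/\beta))}\,\mathrm{polylog}(1/\delta)$. Neither bound involves concentrability. Both are polynomial for fixed $\rho,A,\beta$, whereas the exponent in [1] grows with $\log(1/\epsilon)$.

**Comparison with prior work.** The closest statistical results concern fixed dynamics with adversarial rewards [14, 15]. Those methods can be expected to use fewer episodes than ours. What Theorem 1 adds is the preservation of running time.

Tables indexed by prefixes and suffixes, enlarged using counterexamples, come from automata learning [19, 20]. Abstaining when a linear program leaves a prediction undetermined is in the spirit of [23], and our determinant arguments use barycentric spanners [11]. The closest simulators are those of [21, 22] for hidden Markov models. They require samples conditioned on chosen histories, and [22] controls error growth by projections in relative entropy. A player cannot reproduce a chosen observation history, so we use probes and the whole-history program (2) instead.

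## 6 Conclusion

With decoupled dynamics, efficient single-agent learning from reward averages is enough for efficient no-regret learning. No further condition on observations, mixing, rewards or opponents is needed.

**Limitations and future work.** Some form of efficient single-agent learnability is necessary, since a no-regret algorithm can be run in a one-player game. We do not know whether the restriction on reward access in Assumption 1 can be removed. The learner must also handle every reward on the hidden states, including rewards that the game never produces. Our polynomials have high degree, and the algorithm is not intended for practical use. Deviations that react to rewards within an episode are outside the model.

## References

[1] P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

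[2] P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

[3] Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[4] F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990, 2022.

[5] N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022.

[6] Q. Liu, C. Szepesvári and C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. NeurIPS, 2022.

[7] X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

[8] D. Foster, N. Golowich and S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML, 2023.

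[9] S. R. Etesami. Fully online decentralized learning in stochastic games with unknown independent chains. arXiv:2610.01181, 2026.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[11] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[12] E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.

[13] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

[14] H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT, 2025.

[15] F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. COLT, 2025.

[16] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

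[17] N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. JMLR, 2002.

[18] Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR, 2025.

[19] D. Angluin. Learning regular sets from queries and counterexamples. Information and Computation, 1987.

[20] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. JACM, 2000.

[21] S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.

[22] A. Liu and A. Moitra. Model stealing for any low-rank language model. STOC, 2025.

[23] L. Li, M. Littman and T. Walsh. Knows what it knows: A framework for self-aware learning. ICML, 2008.

[24] Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. arXiv:1610.01687, 2016.

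[25] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.

## A Discussion of the single-agent assumption

**Filter-stable POMDPs.** Suppose all observation probabilities are at least $\beta$. Suppose also that histories of equal length with the same last $m$ observations and intervening actions have beliefs within total variation distance $(1-\rho)^{m-1}$. Both properties follow from Assumptions 2 and 3 of [1]. We use the finite-window method, as in [2].

Under uniform actions, each pair of a window and an action has probability at least $(\beta/A)^m$. Estimate its next-observation law from episodes. Estimate its mean reward by querying its indicator and dividing by its empirical frequency. With $n=(A/\beta)^{O(m)}\mathrm{poly}(H/\epsilon)$, all statistical errors are $O(\epsilon/H^2)$, except with probability $\epsilon/(2H)$.

The estimated quantities are averages over histories with the given window. They therefore differ by at most $(1-\rho)^{m-1}$ from the corresponding quantities at each such history. By a stepwise coupling, the estimated window model gives every policy's value up to $O(\epsilon+H^2(1-\rho)^{m-1})$. Take $m=O(\rho^{-1}\log(2H/\epsilon))$ and solve the model by dynamic programming. After adjusting constants, Assumption 1 holds with
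$$n(\epsilon),\ \mathrm{time}(\epsilon)\le(2H/\epsilon)^{O(\rho^{-1}\log(A/\beta))}.$$

**Hidden deterministic dynamics.** Suppose the initial state and transitions are deterministic, and uniform actions visit every reachable pair $(h,s)$ with probability at least $\alpha$. Observations may be entirely uninformative, and the state may depend on arbitrarily old actions.

Draw $m=\lceil\alpha^{-1}\log(2SH^2/\epsilon)\rceil$ uniform action sequences. Except with probability $\epsilon/(2H)$, their prefixes reach all reachable states. Proceed backward, keeping at most $m$ action suffixes per step and starting from the empty suffix. For each sampled prefix ending at step $h$, query the remaining reward of every action followed by every suffix kept at step $h+1$, and keep the best continuation. Each step adds at most $2H/n$ to the suboptimality. Hence $n$ and $\mathrm{time}$ are polynomial in $S,A,H,1/\alpha,1/\epsilon$.

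**Weakly revealing POMDPs.** Suppose every emission matrix has $S$-th singular value at least $\alpha$. Polynomially many reward-free episodes yield, with high probability, a model whose observable trajectory law is within any prescribed inverse-polynomial total variation distance of the truth under all policies [4, Appendix F.2].

Inverting the emission matrices shows that $V(\pi,\theta)$ is linear in the $HOA$ observation-action probabilities of $\pi$, with coefficients at most $\sqrt S/\alpha$ in absolute value. Choose a barycentric spanner of the estimated probability vectors, query the values of its policies, and maximize the linear extension. Errors grow only by polynomial factors, so $n(\epsilon)$ is polynomial. For this class we obtain polynomially many episodes and make no claim of polynomial time.

## B Proofs for Section 3

We repeatedly use the following consequence of Cramer's rule. If a basis maximizes the absolute determinant among bases drawn from a compact spanning set, then every vector in that set has coordinates in $[-1,1]$ in this basis. We call such a basis *maximal*.

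### B.1 Proof of Lemma 1

Fix $h$, and define $W(v)=\max_\pi\mathbb E_\pi|\langle b_h,v\rangle|$. For $v\in[-1,1]^S$, let
$$\theta^v_h(s,a)=\frac{1+\sigma(a)v(s)}2,$$
and let $\theta^v$ equal $1/2$ at all other steps. The optimal values under $\theta^v$ and $\theta^{-v}$ both equal $(H+W(v))/2$, while the two values of any fixed policy sum to $H$. Its two suboptimalities therefore sum to $W(v)$.

Choose the sample size of a null run so that all its estimates have error at most $1/(2\Lambda)$ with probability at least $3/4$. Let $\mathcal G$ be the event that this happens and that every level-$h$ probe of the run satisfies $|\langle\psi,v\rangle|\le1/\Lambda$.

Under $\theta^{\pm v}$, a query at step $h$ has value $\mathbb E_\pi[g]/2\pm\langle\psi,v\rangle/2$. At other steps its value is $\mathbb E_\pi[g]/2$. On $\mathcal G$, the null answers are thus valid for both rewards. For each reward, consider the answering rule that gives the null answer when it is valid and the exact value otherwise. Both resulting runs coincide with the null run on $\mathcal G$. Assumption 1 gives
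$$\Pr(\mathcal G)\,W(v)\le2\epsilon_1.$$
Consequently, if $W(v)\ge8\epsilon_1$, a null run produces a probe with $|\langle\psi,v\rangle|>1/\Lambda$ with probability at least $1/2$.

Take a union bound over $h$ and the grid of spacing $1/\Lambda$ in $[-1,1]^S$. With probability at least $1-\delta/3$, every grid point $v$ with $W(v)\ge8\epsilon_1$ has $\|\Psi_h^\top v\|_\infty>1/\Lambda$. Assume this event, and define the norm
$$\|v\|_\circ=\max\{\|v\|_\infty,\ 2\Lambda\|\Psi_h^\top v\|_\infty\}.$$
If $\|v\|_\circ\le1$, its nearest grid point $v'$ satisfies $\|v-v'\|_\infty\le1/(2\Lambda)$ and $\|\Psi_h^\top v'\|_\infty\le1/\Lambda$. Hence $W(v)\le8\epsilon_1+1/(2\Lambda)\le9\epsilon_1$.

Let $v_1,\dots,v_S$ be a maximal basis of the unit ball of this norm. The dual norm satisfies $\|x\|_\circ^*\le\sum_j|\langle x,v_j\rangle|$. Thus $\mathbb E_\pi\|b_h\|_\circ^*\le9S\epsilon_1$ for every policy. By Markov's inequality, $\|b_h\|_\circ^*\le\gamma$ except with probability $\nu/H$.

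The dual unit ball is the convex hull of the $\ell_1$ unit ball and $\{2\Lambda\Psi_hc:\|c\|_1\le1\}$. Therefore $\|b_h\|^*_\circ\le\gamma$ gives $\|b_h-\Psi_hc\|_1\le\gamma$ with $\|c\|_1\le2\Lambda\gamma\le\Lambda$. A union bound over $h$ finishes the proof. ∎

### B.2 Proof of Lemma 2

Take a maximal basis of $\{U_f:f\in\mathcal T^k\}\cup\{\xi e_1,\dots,\xi e_D\}$. Its absolute determinant is at least $\xi^D$, is at most $(2\sqrt D)^D$ by Hadamard's inequality, and is nondecreasing in $k$. An unspanned test has a coordinate of absolute value greater than $2$ in this basis. Exchanging it into the basis more than doubles the determinant, which can happen at most $Q$ times. ∎

### B.3 Proof of Proposition 1

Fix the seed of $\pi$. Consider a history $\tau_h$ that has positive true probability, is reached by the simulator, and has only regular prefixes, itself included. Let $p_i^\star$ be the true conditional probability of $o_i$, and let $\chi_i=\prod_{j\le i}p^\star_j/\lambda_j$. We prove the following by induction on $h$:

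- $|p_i^\star/\lambda_i-1|\le1/(2H)$ for $i\le h$;
- $\mathcal K(\tau_h)$ is nonempty;
- if $\tau_h$ is not wide, the simulated and true laws of the next outcome are within $\nu p/(2H)$ in $\ell_1$.

The first claim follows from the third at the earlier steps, since $\lambda_i\ge p$. It implies $\chi_i\in[1/2,2]$ for $i\le h$.

For the second claim, regularity gives vectors $c_i$ with $\|c_i\|_1\le2\Lambda$ and $\|\Psi_ic_i-\chi_ib_i\|_1\le2\gamma$, where $c_0=e_1$. Bayes' rule gives the exact identity
$$\chi_ib_i=\mathsf B_{i-1}(a_{i-1},o_i)\,\chi_{i-1}b_{i-1}/\lambda_i.$$
The matrices $\mathsf B$ do not increase the $\ell_1$ norm, so
$$\|Z_{i,a_{i-1},o_i}\alpha_i\|_1\le2\gamma+2\gamma/p\le4\gamma/p.$$
The table error adds at most $\xi\|\alpha_i\|_1\le4\xi\Lambda/p\le4\gamma/p$ to each inner product in (2). Hence this sequence belongs to $\mathcal K(\tau_h)$.

For the third claim, let $P$ be the true law of the next outcome. At the feasible point just constructed,
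$$|\langle\hat q_{h,a_h,z},c_h\rangle-\chi_hP(z)|\le2\gamma+2\xi\Lambda\le w.$$
If $\tau_h$ is not wide, maximization and rounding each add at most $w$. Thus $\|x-\chi_hP\|_1\le3Ow<1/2$. In particular $x\ne0$, and
$$\Big\|\frac x{\|x\|_1}-P\Big\|_1\le\frac{2\|x-\chi_hP\|_1}{\chi_h}\le12Ow=\frac{\nu p}{2H}.$$
This completes the induction.

Now couple the real and simulated trials maximally at each step. Their results can differ only for one of four reasons:

- The real trial has an irregular history, with probability at most $\nu$.
- The simulator reaches a wide history.
- The coupling fails at a history covered by the induction, with total probability at most $(H+1)\nu/(4H)\le\nu/2$.
- The simulator draws an observation of probability below $p$, with total probability at most $HOp=\nu$.

Adding these probabilities proves the claim. ∎

### B.4 Proof of Proposition 2

It suffices to prove the bound for each seed of $\pi$. The simulator reaches a history $\tau_i$ with probability $\hat P(\tau_i)=\lambda_1\cdots\lambda_i$. No wide history extends another.

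**Decomposing the width.** Let $\tau$ be wide, of length $m$, and let $\delta c_i$ be the difference between its maximizing and minimizing values of $c_i$. By (1), and since $4\xi\Lambda\le w/2$,
$$\frac w2\le\langle q_{m,a_m,z(\tau)},\Psi_m\delta c_m\rangle.$$
The vectors $v_i=\hat P(\tau_i)\Psi_i\delta c_i$ satisfy $v_0=0$ and
$$v_i-\mathsf B_{i-1}(a_{i-1},o_i)v_{i-1}=\hat P(\tau_i)\,Z_{i,a_{i-1},o_i}\Delta_i(\tau).$$

Let $q_{i,\tau}(s)$ be the true probability, starting from $s_i=s$ and playing the actions along $\tau$, of its remaining observations followed by $z(\tau)$. Unrolling the recursion and summing over wide histories gives
$$\frac w2\Pr(\mathrm{wide})\le\sum_{i=1}^H\sum_{\tau_i}\hat P(\tau_i)X(\tau_i),\tag{4}$$
where
$$X(\tau_i)=\sum_{\tau\text{ wide},\ \tau\text{ extends }\tau_i}\langle q_{i,\tau},Z\Delta_i(\tau)\rangle,\qquad Z=Z_{i,a_{i-1},o_i}.$$
Here a history counts as an extension of itself.

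Fix $\tau_i$. The procedure of Section 3.3 with parameter $y$ has expected output vector
$$u[y]=\sum_{\tau\text{ wide},\ \tau\text{ extends }\tau_i}\langle y,\Delta_i(\tau)\rangle\,q_{i,\tau},$$
which is linear in $y$. By (3), $\|u[e_j]\|_\infty\le8\Lambda/p$. Since the columns of $Z$ have $\ell_1$ norm at most one, we always have
$$|X(\tau_i)|=\Big|\sum_{j=1}^{2J}\langle u[e_j],Ze_j\rangle\Big|\le\frac{16J\Lambda}p.\tag{5}$$

**The selected rows.** Suppose a scanned test $f$ is spanned by the tests selected before it. Evaluate the spanning relation at $\theta$, multiply by $Z^\top$, and apply (1). This places $y_f$ within $(2D+1)\xi\le3D\xi$ of $2D\cdot\operatorname{absconv}$ of the selected rows, so $f$ is not selected. By Lemma 2, an unrestricted scan would select at most $Q$ tests, and the stopping rule changes nothing.

Let $\mathcal U=\{u_f:f\in\mathcal T_i\}\cup\{\xi e_1,\dots,\xi e_S\}$. By the selection rule and (1), every $u\in\mathcal U$ satisfies
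$$Z^\top u=\sum_{f\text{ selected}}\kappa_fy_f+\eta,\qquad\sum_f|\kappa_f|\le2D,\quad\|\eta\|_\infty\le4D\xi.\tag{6}$$
For $u=\xi e_s$, this holds with $\kappa=0$.

**Spanned batches contribute little.** Suppose all tests in the batch of $\tau_i$ are spanned by $\mathcal T_i$. Let $u_1,\dots,u_S$ be a maximal basis of $\mathcal U$, with dual basis $x_1,\dots,x_S$. Then $|\langle u,x_k\rangle|\le1$ for $u\in\mathcal U$. The same inner product is therefore at most $2D$ in absolute value for the vector of any spanned test. Applied to the batch, this gives
$$|\langle u[y_f],x_k\rangle|\le\frac{32D\gamma}p\quad(f\text{ selected}),\qquad|\langle u[e_j],x_k\rangle|\le\frac{16D\Lambda}p.$$

Expanding $Z\Delta_i(\tau)=\sum_k\langle u_k,Z\Delta_i(\tau)\rangle x_k$ shows that $X(\tau_i)=\sum_k\langle u[Z^\top u_k],x_k\rangle$. By (6) and $\xi J\Lambda=\gamma$,
$$|X(\tau_i)|\le S\Big(2D\cdot\frac{32D\gamma}p+2J\cdot4D\xi\cdot\frac{16D\Lambda}p\Big)=\frac{192SD^2\gamma}p.\tag{7}$$

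In (4), use (7) for histories with spanned batches and (5) for the others. We obtain
$$\Pr(\mathrm{wide})\le\frac{384HSD^2\gamma}{wp}+\frac{32HJ\Lambda}{wp}\Pr(\mathrm{new})=\frac\nu2+\Gamma\Pr(\mathrm{new}).\qquad∎$$

## C Proofs for Section 5

### C.1 Proof of Lemma 3

Write $V(\pi,\theta)=H\langle\varphi(\pi),\theta\rangle$, where $\varphi(\pi)$ is a probability vector in $\mathbb R^d$. The function $F(x)=\max_\pi\langle\varphi(\pi),x\rangle$ is convex, monotone and $1$-Lipschitz in the supremum norm. Let $\mathsf z\sim\mathcal N(0,I_d)$ be independent of the weights, and define
$$X_k=\sum_{j<k}\omega_j\bar\theta_j+\frac\varsigma K\mathsf z,\qquad\Sigma_k=K^{-2}I+\sum_{j<k}\bar\theta_j\bar\theta_j^\top,$$
$$v_k=\|\bar\theta_k\|_{\Sigma_k^{-1}},\qquad F_k(x)=\mathbb EF(X_k+x\bar\theta_k)\quad(x\in\mathbb R).$$

The vector $X_k$ is Gaussian with covariance $\varsigma^2\Sigma_k$. We have $F_k'(x)=\mathbb E\langle\nabla F(X_k+x\bar\theta_k),\bar\theta_k\rangle$, and the integrand lies in $[0,1]$. Pinsker's inequality for shifted Gaussians shows that $F_k'$ is $v_k/(2\varsigma)$-Lipschitz. Since $F_{k+1}(0)=\mathbb EF_k(\omega_k)$, $\mathbb E\omega_k=1$ and $\mathbb E\omega_k^2\le2$,
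$$F_{k+1}(0)-F_k(0)\le F_k'(0)+\frac{v_k}{2\varsigma}\le F_k(0)-F_k(-1)+\frac{v_k}\varsigma.$$
The left side is also at most $\mathbb E|\omega_k|\le2$, and $F_k(0)\ge F_k(-1)$. Hence
$$F_{k+1}(0)-F_k(0)\le F_k(0)-F_k(-1)+\frac2\varsigma\min(1,v_k).\tag{8}$$

Let $g_k=F(X_k)-\langle\varphi(\pi_k),X_k\rangle\ge0$. By the definition of $F$, and because $F(X_k)-F(X_k-\bar\theta_k)\le1$,
$$\langle\varphi(\pi_k),\bar\theta_k\rangle\ge F(X_k)-F(X_k-\bar\theta_k)-\min(1,g_k).\tag{9}$$
Some weight leaves $(0,2)$ with probability at most $1/K$. Otherwise the weights sum to at most $2K$. Since $\mathbb E\|\mathsf z\|_\infty\le\sqrt d$,
$$\mathbb E\min(1,g_k)\le\frac{1+2\sqrt d}K+\frac{4K\epsilon_0}H.$$

Next, $\det\Sigma_{k+1}=(1+v_k^2)\det\Sigma_k$ and $\operatorname{tr}\Sigma_{K+1}\le d(K^{-2}+K)$. Therefore
$$\sum_k\min(1,v_k^2)\le2\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le2d\log(1+K^3).$$
Finally, $F_1(0)\le\sqrt d/K$, and Jensen's inequality gives $F_{K+1}(0)\ge F(\sum_k\bar\theta_k)$. Summing (8), applying (9) and using Cauchy–Schwarz bounds the regret by
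$$H\Big(1+3\sqrt d+\frac2\varsigma\sqrt{2Kd\log(1+K^3)}\Big)+4K^2\epsilon_0.\qquad∎$$

### C.2 Proof of Theorem 1

**Parameters.** The parameters are determined in the order
$$K,\ \epsilon_0,\ n',\ \nu,\ \gamma,\ \epsilon_1,\ \Lambda,\ J,\ \xi,\ Q,\ G,\ m_1.$$
At most $GKm_1n'H(Q+2J)$ tests are ever created. The number of table entries is therefore at most some $E_{\max}$ that is polynomial in the quantities listed in the theorem and does not depend on $L$.

Let $T_{\rm null}$ be the number of episodes reserved for null runs, and let $L=\lfloor(T-T_{\rm null})/(GK)\rfloor$. Leftover episodes use an arbitrary policy. Choose a polynomial $T_0$ such that $T\ge T_0$ implies
$$T_{\rm null}+GK\le\zeta T,\qquad L\ge32\Big(\frac{E_{\max}}{\zeta\xi}\Big)^2\log\frac{6GKE_{\max}}\delta.$$

**Accuracy of the tables.** Fix an epoch and an entry. In episode $t$, the importance-weighted measurement has absolute value at most $E_{\max}/\zeta$. Its conditional mean is the target entry under $\theta^t$. Target entries are affine in the reward, so these conditional means average to the target under $\bar\theta_k$, also for adaptive opponents.

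By Azuma's inequality and a union bound, all estimates have error at most $\xi/2$ with probability at least $1-\delta/3$. After rounding, every table is then accurate for the average reward of its epoch.

**Few bad blocks.** Call an epoch *bad* if, conditionally on its past, the expected number of wide trials in a planning run exceeds $\nu n'$. Call a block bad if it contains a bad epoch.

Consider a bad epoch whose preceding tables are accurate. Apply Proposition 2 conditionally to each trial of a planning run. The expected number of trials that produce an unspanned test is at least $\nu n'/(2\Gamma)$. A run has at most $n'$ trials, so it produces such a test with probability at least $\nu/(2\Gamma)$. All $m_1$ independent runs fail to do so with probability at most $\delta/(3GK)$.

Thus, with probability at least $1-\delta$, the conclusion of Lemma 1 holds, all tables are accurate, and every bad block adds a test not spanned by that block's test set at the same level. We assume this event. By Lemma 2, there are at most $HQ\le\zeta G$ bad blocks.

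**Regret in the other blocks.** Fix an epoch that is not bad. Compare its planning run with an ideal run, in which a call to the table of epoch $j$ is replaced by a true trial under $\bar\theta_j$. The law of a trial is affine in the reward. Given the weights, the ideal run is therefore $\mathcal L'$ applied to the fixed reward $\sum_j\omega_j\bar\theta_j/\sum_j\omega_j$, and it satisfies the hypothesis of Lemma 3.

Couple the two runs trial by trial. By Proposition 1, their output laws are within total variation distance $\nu n'+3\nu n'=\zeta$.

Every episode of the epoch uses the same mixed policy, so its average value is the value of that mixed policy under $\bar\theta_k$. Lemma 3 holds for every sequence of rewards, including the realized one. The regret per episode in a block that is not bad is consequently at most
$$CH\sqrt{d/K}\log K+4K\epsilon_0+2H\zeta\le\frac{4\epsilon}6,$$
where the last term accounts for simulation error and measurement episodes.

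Bad blocks contribute at most $H\zeta T=\epsilon T/6$. Null runs and leftover episodes contribute at most the same amount. Hence $\mathrm{Reg}(T)\le\epsilon T$.

**Running time.** Simulation and row selection solve linear programs of polynomial size. Rounding the tables and the numbers $x_z$ keeps their bit lengths polynomial. Executing a test requires one policy produced by the learner and one stored table of numbers. It does not execute earlier tests, so no recursion arises across blocks. The Gaussian weights enter only through the range check and the probabilities of choosing epochs. Sampling them to polynomially many bits changes the law of a planning run negligibly. All other operations are polynomially many calls to the learner and its policies. ∎

### C.3 Proof of Corollary 1

By a union bound, every player has regret at most $\epsilon T$. Dividing by $T$ gives the coarse correlated equilibrium inequalities.

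In the zero-sum case, let $V_1$ be the first player's value and $\bar\pi_i$ the average mixed policies. Adding the two regret bounds gives
$$\max_{\pi_1}V_1(\pi_1,\bar\pi_2)-\min_{\pi_2}V_1(\bar\pi_1,\pi_2)\le2\epsilon.\qquad∎$$

### C.4 Proof of Proposition 3

By decoupling, the expectation of $r_{i,h}-\phi_h$ does not depend on $\pi_i$. Hence $\Phi(\pi)=\mathbb E_\pi\sum_h\phi_h$ is an exact potential over history-dependent policies. Changing policies one at a time shows that its range is at most $NH$.

Let $R=\lfloor2NH/\epsilon\rfloor+1$, $\eta=\epsilon/(10R)$ and $\epsilon_2=\eta/4$. The players perform $R$ sweeps of fixed-length turns. During a player's turn, the others keep their current policies, so it faces a fixed reward vector.

The player runs the trial implementation of $\mathcal L_{\epsilon_2}$ a total of $O(\log(NR/\delta))$ times. By Markov's inequality, each output is an $\eta$-best response with probability at least $1/2$. It then estimates each output's gain over its current policy to accuracy $\eta$. With probability at least $1-\delta$, all turns produce an $\eta$-best response and accurate estimates. In sweep $k$, the player adopts the output with the largest estimated gain if that gain exceeds $t_k=\epsilon/2+3k\eta$.

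Every switch increases $\Phi$ by more than $\epsilon/2$, so some sweep $k\le R$ has no switch. At that point every best-response gap is at most $t_k+2\eta$. Later estimated gains are at most $t_k+3\eta$, which exceeds no later threshold. The profile therefore never changes again, and all its gaps are at most $t_R+2\eta\le\epsilon$. ∎
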